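# A NECESSARY AND SUFFICIENT CONDITION ON THE WEIGHTS IN THE WEIGHTED BOOTSTRAP APPROXIMATION OF THE BICKEL-ROSENBLATT STATISTIC

Claude

*Autonomous unpublished manuscript*

SUMMARY

We determine which exchangeable weights make the weighted bootstrap reproduce the double exponential limit of the Bickel-Rosenblatt statistic. The data are univariate and i.i.d., the kernel is compactly supported and satisfies mild regularity conditions, and the bandwidth satisfies $h\to0$ and $nh/\log^3(1/h)\to\infty$. The weights are independent of the data. Their law may change with $n$, and no moments are assumed. The bootstrap is valid for all densities that are positive and Lipschitz near the interval of interest if and only if the empirical moment generating function of the weights satisfies a single Lindeberg-type condition. In particular, the $m$ out of $n$ bootstrap ($m\le n$) is valid exactly when $mh/\log^3(1/h)\to\infty$, and a signed subsampling scheme exactly when $mh/\log^2(1/h)\to\infty$. For i.i.d. weights with a fixed law and $h=n^{-\delta}$, the exponential moment required by Mojirsheibani (2010) is replaced by an exact polynomial tail condition.

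*Keywords and phrases:* Kernel density estimator, exchangeable weights, maximal deviation, Lindeberg condition, subsampling.

*AMS Classification:* 62G07, 62G09, 60G70.

## 1 Introduction

Consider an i.i.d. sample $X_1,\dots,X_n$ from a density $f$ on the line, with distribution function $F$, and the kernel estimator

$$f_n(t)=(nh)^{-1}\sum_{i=1}^nK((t-X_i)/h)$$

with bandwidth $h=h_n$. Simultaneous confidence bands for $f$ rest on the distribution of

$$M_n=\sup_{0\le t\le1}\sqrt{\frac{nh}{f(t)}}\,\big|f_n(t)-f(t)\big|.$$

We write $L=\log(1/h)$ and $u=\sqrt{2L}$, and use the following conditions.

**Condition (K)**

K(i). $K$ vanishes outside an interval $[-A,A]$ and is absolutely continuous on $[-A,A]$. If $K(A)=K(-A)=0$, then $K'$ is square integrable.

K(ii). $\int K=1$ and $\int K^3\neq0$. (The latter is automatic when $K\ge0$.)

**Condition (f)**

The density $f$ is positive and Lipschitz on a neighbourhood of $[0,1]$.

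**Condition (h)**

$h\to0$ and $nh/L^3\to\infty$.

Put $\lambda=\int K^2$, $K_1=\{K^2(A)+K^2(-A)\}/(2\lambda)$ and $K_2=\int (K')^2/(2\lambda)$. Let $\alpha=1$ if $K_1>0$ and $\alpha=2$ otherwise, and set

$$b_n=2L+\begin{cases}\log\big(K_1\sqrt{L/\pi}\big),&\alpha=1,\\ \log\big(\pi^{-1}\sqrt{K_2/2}\big),&\alpha=2,\end{cases}\qquad G(x)=\exp(-2e^{-x}).\tag{1.1}$$

The following result is due to Bickel and Rosenblatt (1973).

**Theorem 1.** *Assume (K) and (f). Suppose also that $K$ is symmetric and that $f$, $f''$ and $(\sqrt f)'$ are bounded. If $h=n^{-\delta}$ with $1/5<\delta<1/2$, then $uM_n/\sqrt\lambda-b_n$ converges in distribution to $G$.*

The convergence is slow (Hall (1991)), which makes resampling attractive. Mojirsheibani (2010, Theorem 2) showed that a weighted bootstrap version of $M_n$ has the same unconditional limit, for the same bandwidths. His weights are i.i.d., with variance one and a moment generating function that is finite near zero. These assumptions come from the strong approximation of Horváth et al. (2000).

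In this article we find the exact condition on the weights, among all exchangeable schemes, and prove convergence conditionally on the data. The main point is necessity: departures from the correct variance, skewness and tails cannot compensate for one another at all densities simultaneously.

## 2 Main Results

Exchangeable weights cover the bootstrap of Efron (1979), the Bayesian bootstrap of Rubin (1981), subsampling and the delete-$d$ jackknife. Mason and Newton (1992) and Præstgaard and Wellner (1993) gave sufficient conditions on such weights for means and for fixed Donsker classes. Those results do not apply to $M_n$, whose underlying process has no weak limit. For statistics of this kind, Bouzebda and El-Dakkak (2009) treated normalized i.i.d. weights with exponential moments, and Chernozhukov et al. (2014, 2016) treated Gaussian and multinomial weights. Deng and Zhang (2020) and Koike (2024) studied moment-matching multipliers with light tails for high-dimensional maxima. Maillard and Saumard (2026) obtained concentration bounds for the exchangeable bootstrap.

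The strongest general tools we know of are the Gaussian approximations of Chernozhukov et al. (2026). Applied on a grid with $h=n^{-\delta}$, their bounds tend to zero for i.i.d. weights with a moment of order greater than $2/(1-\delta)$. Applied conditionally on the weights, their bound for bounded summands requires $\max_i|z_i|=o(1/L)$, in the notation below. Our condition allows $\max_i|z_i|$ to be nearly of order $L$. We know of no earlier characterization of the exchangeable weights that are admissible for $M_n$.

For each $n$, let $(\epsilon_1,\dots,\epsilon_n)$ be an exchangeable real random vector with average $\bar\epsilon$. It is independent of the data, and its law may depend on $n$ but not on $f$. Define

$$f_{nn}(t)=(nh)^{-1}\sum_{i=1}^n(1+\epsilon_i-\bar\epsilon)K((t-X_i)/h),$$

$$M_{nn}=\sup_{0\le t\le1}\sqrt{\frac{nh}{f_n(t)}}\,|f_{nn}(t)-f_n(t)|,\qquad \widehat M_{nn}=\sup_{0\le t\le1}\sqrt{\frac{nh}{f_{nn}(t)}}\,|f_{nn}(t)-f_n(t)|.$$

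Either supremum is taken to be $+\infty$ if its denominator is not positive on $[0,1]$. Let $Y_{nn}=uM_{nn}/\sqrt\lambda-b_n$ and $\widehat Y_{nn}=u\widehat M_{nn}/\sqrt\lambda-b_n$, and let $P^*$ denote probability given the data. The relevant rescaling of the weights is

$$z_i=(\epsilon_i-\bar\epsilon)\sqrt{2L/(nh)}.$$

**Condition (W)**

For every real $\theta$,

$$h\sum_{i=1}^n\big(e^{\theta z_i}-1\big)-\theta^2L\to0\quad\text{in probability}.$$

It is useful to split this condition into three parts. Put

$$s^2=\frac h{2L}\sum z_i^2,\quad V=L(s^2-1),\quad T=h\sum z_i^3,\quad Q(\theta)=h\sum\Big(\cosh\theta z_i-1-\frac{\theta^2z_i^2}2\Big).\tag{2.1}$$

Thus $s^2$ is the sample variance of the weights. The power series of $\cosh$ shows that

$$Q(c\theta)\ge c^4Q(\theta)\ \ (c\ge1),\qquad h\sum z_i^4e^{c|z_i|}\le C_c\,Q(c+1)\ \ (c\ge0).\tag{2.2}$$

Condition (W) is equivalent to

$$V\to0,\qquad T\to0,\qquad Q(\theta)\to0\ \text{ for every }\theta,\qquad\text{in probability}.\tag{2.3}$$

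To see this, let $e_3(v)=e^v-1-v-v^2/2-v^3/6$, which is nonnegative. The expression in (W) equals $\theta^2V+\theta^3T/6+h\sum e_3(\theta z_i)$, and the last term lies in $[0,2Q(\theta)]$. Hence (2.3) implies (W). Conversely, the even part of the expression is $\mathcal E(\theta)=\theta^2V+Q(\theta)$, and $\mathcal E(2\theta)-4\mathcal E(\theta)\ge12Q(\theta)$ by (2.2). So (W) gives $Q(\theta)\to0$, then $V\to0$, and then $T\to0$.

**Theorem 2.** *Assume (K) and (h), and let the weights be as above. The following statements are equivalent.*

*(a) Condition (W) holds.*

*(b) For every density satisfying (f),*

$$\sup_x|P^*(Y_{nn}\le x)-G(x)|+\sup_x|P^*(\widehat Y_{nn}\le x)-G(x)|\to0\quad\text{in probability}.$$

*(c) For every infinitely differentiable, compactly supported density that is positive on $[0,1]$, at least one of $Y_{nn}$ and $\widehat Y_{nn}$ converges in (unconditional) distribution to $G$.*

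**Remark.** Let $M_n^\circ$ be $M_n$ with $f_n-f$ replaced by $f_n-Ef_n$. The proof shows that $uM_n^\circ/\sqrt\lambda-b_n$ has limit $G$ under (K), (f) and (h). Therefore (W) is also necessary and sufficient for

$$\sup_x|P^*(M_{nn}\le x)-P(M_n^\circ\le x)|\to0\quad\text{in probability, for all } f \text{ satisfying (f)}.$$

One may replace $M_n^\circ$ by $M_n$ whenever the bias is uniformly $o((nhL)^{-1/2})$. Necessity refers to validity over a class of densities, not at a single density. No rate of convergence is claimed.

*Proof.* That (b) implies (c) follows by taking expectations. For the other implications we condition on the weights, which leaves a sum of independent processes. We use exponential tilting on the grid of Pickands (1969), and a randomized Lindeberg interpolation in the manner of Deng and Zhang (2020).

An *array* is a sequence of nonrandom vectors $z=(z_1,\dots,z_n)$, possibly defined only along a subsequence. Its entries need not sum to zero, and $s,V,T,Q$ are defined by (2.1). We call an array *regular* if $s=O(1)$ and $Q(\theta)=o(L)$ for every $\theta$. A regular array satisfies, for each fixed $c\geq0$,

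$$\max_i|z_i|=o(L),\qquad h\sum|z_i|^3e^{c|z_i|}=o(L),\qquad h\sum z_i^2e^{c|z_i|}=2Ls^2+o(L).\tag{2.4}$$

The first relation holds because $h\cosh\theta z_i=O(L)$ for every $\theta$. The second follows from (2.2) and the Cauchy-Schwarz inequality, and it implies the third. It also shows that entries with $|z_i|>\varepsilon$ contribute only $o(L)$ to $h\sum z_i^2$, for any fixed $\varepsilon>0$.

Assume (f), and define

$$k_t(x)=\frac{K((t-x)/h)-EK((t-X_1)/h)}{\sqrt{\lambda f(t)}},\qquad S(t)=\sum z_ik_t(X_i),\qquad\|S\|=\sup_{0\le t\le1}|S(t)|.$$

Then $|k_t|\le C$ and $Ek_t^2(X_1)=h(1+O(h))$, uniformly in $t$. Here $c$ and $C$ denote positive constants, and inequalities are asserted for all large $n$. From (K) and (1.1),

$$r(t):=\lambda^{-1}\!\int K(v)K(v+t)\,dv=1-K_\alpha|t|^\alpha+o(|t|^\alpha)\ \ (t\to0),\qquad e^{L-b_n}\asymp h\,u^{1-2/\alpha}.\tag{2.5}$$

Let $g_i$ be centered Gaussian processes with the covariance of $k_t(X_1)$, and let $B_i$ be Bernoulli variables with mean $\tau$. They are all independent of each other and of the data. Put

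$$\chi_i(t)=B_ik_t(X_i)+(1-B_i)g_i(t),\qquad S_\tau=\sum z_i\chi_i.$$

Thus $S_1=S$, and $S_0$ is Gaussian. For a regular array, $|E\chi_i^3|\le Ch$ and $E\chi_i^4e^{|z_i\chi_i|}\le Che^{C|z_i|}$. Taylor's formula and (2.2) therefore give, uniformly in $t$ and $\tau$,

$$\log Ee^{\pm S_\tau(t)}\le\kappa:=Ls^2+C_0\{1+|T|+Q(C_0)\}\tag{2.6}$$

for some constant $C_0$. For $0<\nu\le1/16$, let $\Delta=\nu hu^{-2/\alpha}$, and let $t_j=j\Delta$ be the grid points in $[0,1]$.

**Lemma 2.1.** *Let $z$ be regular. Put $\varrho=1/u$ if $\liminf s>0$, and $\varrho=1$ otherwise.*

*(i) Uniformly in $t$, $\tau$ and real $y$, we have $P(|S_\tau(t)|>y)\le C\varrho e^{\kappa-y}$. The same holds if one summand is deleted.*

*(ii) For fixed $x$, $\nu$ and $\eta>0$, and $y=b_n+x$,*

$$P\Big(\|S\|>y+\eta,\ \max_j|S(t_j)|\le y\Big)\le C\nu^{-1}\exp(-\eta\nu^{-\alpha/2}/4)\,u\varrho\,e^{\kappa-L-x},$$

*where $C$ does not depend on $x,\nu,\eta$.*

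*Proof of Lemma 2.1.* (i) Let $\widetilde P$ have density proportional to $e^{S_\tau(t)}$. The summands remain independent under $\widetilde P$. Esseen (1968) showed that, for independent $\xi_i$ with independent copies $\xi_i'$,

$$\sup_yP\Big(y\le\sum\xi_i\le y+1\Big)\le C\Big(\sum E\min\{1,(\xi_i-\xi_i')^2\}\Big)^{-1/2}.$$

If $|z_i|\le1$, then on any fixed bounded interval the tilted law of $\chi_i(t)$ dominates a constant multiple of its original law. The $i$th term in Esseen's sum is then at least $chz_i^2$. Consequently

$$\sup_y\widetilde P\Big(y\le\sum_{i\in I}z_i\chi_i(t)\le y+1\Big)\le C/u\quad\text{whenever}\quad h\sum_{i\in I,\,|z_i|\le1}z_i^2\ge cL.\tag{2.7}$$

By (2.4), (2.6) and (2.7), $P(y+l<S_\tau(t)\le y+l+1)\le C\varrho e^{\kappa-y-l}$. Sum over $l\ge0$, and repeat the argument for $-z$. Deleting a summand does not increase the moment generating function, since each summand is centered, and it does not affect (2.7).

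(ii) Fix a cell $J=[t_j,t_j+\Delta]\cap[0,1]$. On $J$ put $\bar k_t=k_t\sqrt{f(t)/f(t_j)}$ and $\delta_t=\bar k_t-k_{t_j}$. For $I\subset\{1,\dots,n\}$ let

$$D_I=\sup_{t\in J}\Big|\sum_{i\in I}z_i\delta_t(X_i)\Big|,\qquad \omega_i=|z_i|\sup_{t\in J}|\delta_t(X_i)|.$$

Let $\widetilde P$ have density proportional to $e^{S(t_j)}$. This multiplies the density of $X_i$ by at most $e^{C|z_i|}$.

The oscillation of $K$ on an interval is at most its variation there. Integrating this bound, with the Cauchy-Schwarz inequality when $\alpha=2$, gives $E\sup_{t\in J}\delta_t^2(X_1)\le Ch(\Delta/h)^\alpha=Ch\nu^\alpha u^{-2}$. By (2.4), for each fixed $c$,

$$\sum\widetilde E\,\omega_i^2e^{c|z_i|}\le C\nu^\alpha,\tag{2.8}$$

where $C$ does not depend on $c$. We claim that, uniformly in $I$,

$$\widetilde ED_I\le C\nu^{\alpha/2}.\tag{2.9}$$

First consider the means. Let $\phi_i(t)=E\exp(z_i\bar k_t(X_1))\ge1$. With $w=z_i/\sqrt{\lambda f(t_j)}$ and $\mu_t=h\int K(v)f(t-hv)\,dv$,

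$$\phi_i(t)=e^{-w\mu_t}\Big\{1+w\mu_t+h\int\big(e^{wK(v)}-1-wK(v)\big)f(t-hv)\,dv\Big\}.$$

Since $f$ is Lipschitz, $|\phi_i(t)-\phi_i(t_j)|\le C\Delta hz_i^2e^{C|z_i|}$ on $J$. Also $\widetilde Ee^{z_i\delta_t(X_i)}=\phi_i(t)/\phi_i(t_j)$. Hence

$$\sum|\widetilde Ez_i\delta_t(X_i)|\le\sum|\phi_i(t)-\phi_i(t_j)|+\sum\widetilde E\omega_i^2e^{\omega_i}\le C\Delta L+C\nu^\alpha\le C\nu^\alpha.$$

Next consider the sum centered under $\widetilde P$. If $\alpha=2$, write its increment as the integral of its derivative over $J$. Its expected supremum is then at most $C(\Delta/h)(h\sum z_i^2e^{C|z_i|})^{1/2}\le C\nu$. If $\alpha=1$, we may take $K$ right-continuous, which almost surely changes no supremum. Then

$$K((t-x)/h)-K((t_j-x)/h)=\int 1\{t_j-vh<x\le t-vh\}\,dK(v).$$

For each $v$, symmetrization and Lévy's inequality bound the expected supremum of the centered sum of weighted indicators by $C(\Delta\sum z_i^2e^{C|z_i|})^{1/2}\le C\nu^{1/2}$. Integrating with respect to $|dK|$ completes the proof of (2.9).

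Following Yurinskii (1974), write $D_I-\widetilde ED_I$ as a sum of martingale differences, the $i$th of which is bounded by $\omega_i+\widetilde E\omega_i$. Convexity of $e^v-1-v$ gives

$$\log\widetilde E\exp\{\theta(D_I-\widetilde ED_I)\}\le2\theta^2\sum\widetilde E\omega_i^2e^{2\theta\omega_i}.$$

Taking $\theta=\nu^{-\alpha/2}$ and using (2.8) and (2.9), we obtain $\widetilde P(D_I>v)\le C\exp(-v\nu^{-\alpha/2})$ for all $v\ge0$.

Split the indices into two sets $I_1,I_2$, both satisfying the condition in (2.7) if $\liminf s>0$. Let $D=D_{I_1}+D_{I_2}$. If $D>v$, one of its two terms exceeds $v/2$, and we apply (2.7) to the other set of indices, which is independent of that term. Thus, for $l\ge0$,

$$P\big(y-l-1<S(t_j)\le y-l,\ D>l+\eta/2\big)\le C\varrho\,e^{\kappa-y+l}\exp\{-(l+\eta/2)\nu^{-\alpha/2}/2\}.$$

Because $f(t)/f(t_j)=1+O(h)$ and $hy\to0$, these events cover $\{S(t_j)\le y,\ \sup_JS>y+\eta\}$. Sum over $l$, noting that $\nu^{-\alpha/2}\ge4$. Then sum over both signs and the $O(1/\Delta)$ cells, and apply (2.5). $\square$

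Taking $\nu=1/16$ and $\eta=1$ in the lemma, we obtain for every regular array and fixed $x$

$$P(\|S\|>b_n+x)\le Cu\varrho\,e^{\kappa-L-x}.\tag{2.10}$$

**Lemma 2.2.** *Let $z$ be an array with $V=O(1)$, $T\to0$ and $Q(\theta)\to0$ for all $\theta$. Then $\|S\|-b_n-V$ converges in distribution to $G$. If $z'$ is a second such array, used with the same data, and*

$$h\sum z_iz_i'\to0,\qquad h\sum z_i^2z_i'\to0,\qquad h\sum z_iz_i'^2\to0,\tag{2.11}$$

*then the two statistics converge jointly and the limits are independent.*

*Proof of Lemma 2.2.* We treat two arrays; for one array, omit the second throughout. Since $s=1+V/(2L)+O(L^{-2})$ and $b_n\sim2L$, dividing each array by its $s$ reduces the proof to the case $s=s'=1$. Then $\kappa=L+O(1)$ and $\varrho=1/u$ for both arrays.

*The Gaussian case.* The process $S_0/u$ has the law of $(\lambda hf(t))^{-1/2}\int K((t-x)/h)\,dB(F(x))$, where $B$ is a Brownian bridge. Write $dB(F(x))=\sqrt{f(x)}\,dW(x)-f(x)\,dx\int\sqrt f\,dW$, with $W$ a Wiener process. The function $x\mapsto K((t-x)/h)\{\sqrt{f(x)/f(t)}-1\}$ has total variation $O(h)$. Integration by parts shows that $S_0/u$ is uniformly within $O_P(h^{1/2})$ of $Z(t/h)$, where $Z$ is a stationary Gaussian process with covariance $r$.

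For a compactly supported covariance satisfying (2.5), $u\sup_{[0,1/h]}|Z|-b_n$ converges in distribution to $G$ as $h\to0$ (Bickel and Rosenblatt (1973), Appendix). Hence so does $\|S_0\|-b_n$. Moreover, $S_0'=\rho S_0+\sqrt{1-\rho^2}\,S_0''$, where $S_0''$ is an independent copy of $S_0$ and $\rho=h\sum z_iz_i'/(2L)=o(1/L)$. This proves the joint statement for $(S_0,S_0')$.

Lemma 2.1(ii) also holds for $S_0$. Indeed, the length of the array plays no role in its proof. For fixed $h$, the process built from $N$ observations and the constant weights $u/\sqrt{Nh}$ converges to $S_0$ in finite-dimensional distributions as $N\to\infty$. Since $S_0$ is continuous and its maximum on the grid has no atoms, the probability in Lemma 2.1(ii) for $S_0$ is at most the lower limit of the corresponding probabilities. It suffices to let $N$ grow fast enough with $n$.

*Interpolation.* Let $\ell$ index the pairs formed by one of the two arrays and a grid point. Put $y_\ell=b_n+x$ for the first array and $y_\ell=b_n+x'$ for the second. For fixed $\beta>0$ define

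$$\Phi(v)=e^{-H(v)},\qquad H(v)=\beta\sum_\ell(|v_\ell|-y_\ell)_+^5.$$

If $1\le p\le4$ and the $\ell$th coordinates of $w_1,\dots,w_p$ are bounded in absolute value by $\omega_\ell$, then

$$|D^p\Phi(v)[w_1,\dots,w_p]|\le C\sum_\ell\omega_\ell^p\,1\{|v_\ell|>y_\ell\}.\tag{2.12}$$

To see this, let $\Omega^5=\sum_\ell\omega_\ell^5\,1\{|v_\ell|>y_\ell\}$. By Hölder's inequality, a derivative of $H$ of order $q\leq4$ in these directions is at most $CH^{1-q/5}\Omega^q$. The chain rule and the boundedness of $H^ce^{-H}$ bound the left side of (2.12) by $C\Omega^p$. Finally, $\Omega^p$ is at most the sum on the right.

Let $\xi_i=(z_ik_{t_j}(X_i),z_i'k_{t_j}(X_i))_j$. Define $\gamma_i$ in the same way from $g_i$, and $\xi_i^*$ from one new observation $X_0$ in place of $X_i$. Put $\zeta_i=B_i\xi_i+(1-B_i)\gamma_i$, $U=\sum\zeta_i$ and $U_i=U-\zeta_i$. Then

$$\frac d{d\tau}E\Phi(U)=\sum_iE\{\Phi(U_i+\xi_i)-\Phi(U_i+\gamma_i)\}=\frac16\sum_iE\,D^3\Phi(U)[\xi_i^*,\xi_i^*,\xi_i^*]+R.$$

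For the second equality, expand about $U_i$. The first two moments of $\xi_i$ and $\gamma_i$ agree, and the third moments of $\gamma_i$ vanish. In the cubic term, replace $\xi_i$ by $\xi_i^*$ and then $U_i$ by $U$.

Let $\omega_{i\ell}=\max(|\xi_{i\ell}|,|\gamma_{i\ell}|,|\xi^*_{i\ell}|)$, which is independent of $U_i$. By (2.12) and Lemma 2.1(i),

$$|R|\le C\sum_{i,\ell}E\,\omega_{i\ell}^4\,1\{|U_{i\ell}|>y_\ell-\omega_{i\ell}\}\le C\sum_\ell u^{-1}e^{L-y_\ell}\sum_iE\,\omega_{i\ell}^4e^{\omega_{i\ell}}.$$

For fixed $\nu,x,x'$, (2.5) gives $\sum_\ell u^{-1}e^{L-y_\ell}=O(1)$. The inner sum is at most $C\{Q(C)+Q'(C)\}$. Thus $R\to0$, uniformly in $\tau$.

For the cubic term, write $\xi_i^*=z_iw+z_i'w'$, where $w=(k_{t_j}(X_0),0)_j$ and $w'=(0,k_{t_j}(X_0))_j$. Expand, and sum over $i$ before taking absolute values. Since $E|k_t(X_0)|^3\le Ch$, (2.12) and Lemma 2.1(i) bound the result by

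$$C\max_{0\le p\le3}\Big|h\sum z_i^pz_i'^{\,3-p}\Big|\to0.$$

So the values of $E\Phi(U)$ at $\tau=0$ and $\tau=1$ differ by $o(1)$.

Now $\Phi=1$ if all $|v_\ell|\le y_\ell$, and $\Phi\le e^{-\beta\eta^5}$ if some $|v_\ell|>y_\ell+\eta$. Together with Lemma 2.1(ii), this shows that each of the joint distribution functions of $(\|S\|-b_n,\|S'\|-b_n)$ and $(\|S_0\|-b_n,\|S_0'\|-b_n)$, evaluated at $(x,x')$, is at most the other at $(x+2\eta,x'+2\eta)$ plus

$$e^{-\beta\eta^5}+C_{x,x'}\,\nu^{-1}\exp(-\eta\nu^{-\alpha/2}/4)+o(1).$$

Let $n\to\infty$, then $\nu\to0$ and $\beta\to\infty$, and finally $\eta\to0$. $\square$

*Removing the random denominators.* The constant array $z_i=u/\sqrt{nh}$ satisfies the hypotheses of Lemma 2.2, by (h). This gives the limit for $M_n^\circ$ stated in the Remark. As the bias is $O(h)$, it also gives $\sup_{[0,1]}|f_n/f-1|=o_P(1/L)$.

For the bootstrap weights, $\sum z_i=0$, and so $S=u\sqrt{nh}\,(f_{nn}-f_n)/\sqrt{\lambda f}$. Work on an event of probability tending to one on which $\sup|f_n/f-1|=o(1/L)$. If any of $Y_{nn}$, $\widehat Y_{nn}$ and $\|S\|-b_n$ is at most $L$, then $\sup|f_{nn}-f_n|\le C\sqrt{L/(nh)}=o(1/L)$. In that case $f$, $f_n$ and $f_{nn}$ agree up to factors $1+o(1/L)$. Therefore, for arbitrary weights,

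$$Y_{nn}\wedge L,\quad \widehat Y_{nn}\wedge L\quad\text{and}\quad(\|S\|-b_n)\wedge L\quad\text{differ by }o_P(1).\tag{2.13}$$

We will apply Lemma 2.2 conditionally on random weights that satisfy its hypotheses in probability. The conclusion then holds in probability. Otherwise one could select, along a subsequence, values of the weights that satisfy the hypotheses and violate the conclusion. Only integer $\theta$ need be considered, since $Q$ is even and increasing in $|\theta|$.

*Proof that (a) implies (b).* We use the device of Hoeffding (1952). Let $z'$ be an independent copy of the random vector $z$. Given its order statistics, $z'$ is a uniform permutation of numbers that sum to zero. For any fixed coefficients $c_i$, the conditional second moment of $\sum c_iz_i'$ is thus at most $\sum c_i^2\sum z_i'^2/(n-1)$.

By (2.3), each sum in (2.11) is therefore $O_P(L/\sqrt n)=o_P(1)$. Lemma 2.2 and (2.13) give

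$$EP^*(Y_{nn}\le x)\to G(x),\qquad E\{P^*(Y_{nn}\le x)\}^2\to G(x)^2.$$

So $P^*(Y_{nn}\le x)\to G(x)$ in probability. The convergence is uniform because $G$ is continuous. The same argument applies to $\widehat Y_{nn}$.

*Proof that (c) implies (a).* The idea is that lowering the density magnifies the effects of $T$ and $Q$, but not that of $V$. Let $a_j=4^{-j}$ for $j\ge1$. For $a=a_j$, fix a smooth compactly supported density equal to $a$ on $[-1,2]$, and denote the corresponding probability by $P_a$. For a zero-sum array,

$$S(t)=\sum z_ik((t-X_i)/h),\qquad k=K/\sqrt{\lambda a},$$

and $S$ is stationary on $[0,1]$. Put

$$q(a,x)=h^{-1}P_a\Big(\sup_{0\le t\le h}|S(t)|>b_n+x\Big).$$

**Lemma 2.3.** *Let $z$ be a zero-sum array and let $x_0$ be fixed. Suppose that, for each $j\ge1$ and all large $n$,*

$$q(a_j,x_0+5j)\le a_j^2,\qquad P_{a_1}(\|S\|>b_n-x_0)\ge1/2.\tag{2.14}$$

*Then $V=O(1)$, $T\to0$ and $Q(\theta)\to0$ for every $\theta$.*

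*Proof of Lemma 2.3.* We write $a=a_j$ and $y=b_n+x_0+5j$, with $j$ fixed as $n\to\infty$. Choose $c_1>0$ and a set $\mathcal B$ of measure $|\mathcal B|>0$ on which $|K|\ge c_1\sqrt\lambda$. By (2.2), for each $\theta>0$ and all $j\ge j(\theta)$,

$$a\int Q(k(v)/10)\,dv\ge c(\theta)\,a^{-1}Q(\theta),\tag{2.15}$$

where $c(\theta)>0$ does not depend on $j$.

*Step 1: $\max|z_i|=o(L)$.* Suppose that $|z_1|\ge\varepsilon L$, say, along a subsequence. Choose $j$ with $\varepsilon c_1a^{-1/2}>5$ and $a<|\mathcal B|$, and condition on $X_2,\dots,X_n$. If their contribution to $S(0)$ exceeds $y$ in absolute value, then $|S(0)|>y$ whenever $|X_1|>Ah$. If it does not, then $|S(0)|>y$ whenever $-X_1/h\in\mathcal B$. Hence $P_a(|S(0)|>y)\ge ah|\mathcal B|$, contrary to (2.14).

*Step 2: the array is regular.* Let $\Sigma$ be $S(0)$ minus an independent copy of itself, and let $\Sigma_l$ be its partial sums. The summands are symmetric and of size $o(L)$, and $P(|\Sigma|>2y)\le2h$. Two applications of Lévy's inequality give $P(\max_{l>i}|\Sigma_l-\Sigma_i|>2y)\le8h$ for every $i$.

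As in Hoffmann-Jørgensen (1974), stop each time the partial sums have moved by more than $2y$ since the previous stop. Each such move is at most $2y+o(L)\le5L$. Hence $P(|\Sigma|>5lL)\le(8h)^l$ for $l\geq0$, and

$$Ee^{\Sigma/10}\le\sum_{l\ge0}e^{(l+1)L/2}(8h)^l\le e^L.$$

On the other hand, $Ee^{\Sigma/10}=\prod(1+\tilde p_i)$, where

$$ah\int\{\cosh(z_ik(v)/10)-1\}\,dv\le\tilde p_i\le1.$$

The lower bound comes from the event that exactly one of $X_i$ and its copy lies in $[-Ah,Ah]$. The upper bound follows from Step 1. Thus $\sum\tilde p_i\le2L$, which gives

$$Ls^2/100+a\int Q(k(v)/10)\,dv\le2L.$$

So $s^2\le200$. By (2.15), letting $j\to\infty$ after $n\to\infty$, we also get $Q(\theta)=o(L)$.

*Step 3: a lower bound for $V$.* It suffices to prove the lemma along subsequences on which $s\to s_0$. If $s_0<1$, the right side of (2.10) tends to zero, contrary to the second part of (2.14). Hence $s_0\ge1$ and $\varrho=1/u$. Now (2.10), (2.14) and (2.6), all with $a=a_1$, give a constant $C_1$ such that

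$$V\ge-C_1\{1+|T|+Q(C_1)\}.\tag{2.16}$$

*Step 4: a lower bound for $q$.* From here on, $c$ and $C$ do not depend on $j$, although the $o(\cdot)$ terms may. Choose $c_2\in(0,1]$ such that $r(t)\ge0$ and $1-r(t)\ge ct^\alpha$ on $[0,c_2]$. For $t\in[0,c_2]$ let

$$\bar S_t=\{S(0)+S(th)\}/2,\qquad\psi_t(\theta)=\log E_a e^{\theta\bar S_t}.$$

The $i$th summand of $\bar S_t$ has moment generating function $1+p_i$, where

$$p_i=ah\int\big(e^{\theta z_i\{k(v)+k(v+t)\}/2}-1\big)\,dv.$$

By (2.4), $\sum p_i^2=O(hL)$. Therefore $\psi_t(\theta)=\sum p_i+o(1)$, uniformly in $t$ and $\theta\in[0,2]$. Under the tilt by $e^{\theta\bar S_t}$, the third absolute central moments of the summands add up to $o(L)$, again by (2.4). Hence $\psi_t'''=o(L)$, and

$$\psi_t'(0)=0,\qquad\psi_t''(\theta)=Ls^2\{1+r(t)\}+o(L).$$

Let $\theta_n$ solve $\psi_0'(\theta_n)=y$, so that $\theta_n\to s_0^{-2}$, and put $I=\theta_ny-\psi_0(\theta_n)$. The Berry-Esseen error under the tilt with parameter $\theta_n$ is $o(1/u)$. So $\bar S_t$ falls in any unit interval with tilted probability at most $C/u$, and $S(0)$ falls in $(y,y+1]$ with tilted probability at least $c/u$. Undoing the tilt,

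$$P_a(S(0)>y)\ge cu^{-1}e^{-I},\qquad P_a(\bar S_t>y)\le Cu^{-1}e^{-I}e^{\psi_t(\theta_n)-\psi_0(\theta_n)}.\tag{2.17}$$

If $s_0>1$, then $I=L/s_0^2+o(L)$, and the first bound contradicts (2.14). Thus $s\to1$ and $\theta_n\to1$. Furthermore,

$$\psi_0(\theta_n)-\psi_t(\theta_n)=\frac{ah}2\sum_i\int\big(e^{\theta_nz_ik(v)/2}-e^{\theta_nz_ik(v+t)/2}\big)^2dv+o(1)\ge cu^2t^\alpha+o(1).$$

For the inequality, keep only the indices with $|z_i|\sup|k|\le1$, and use (2.4).

Let $N$ count the integers $0\le l\le c_2u^{2/\alpha}$ for which $S(lhu^{-2/\alpha})>y$. Two exceedances force their average to exceed $y$, and $\sum_le^{-cl^\alpha}<\infty$. By stationarity and (2.17), $EN\ge cu^{2/\alpha-1}e^{-I}$ and $EN^2\le Cu^{2/\alpha-1}e^{-I}$. The Cauchy-Schwarz inequality gives

$$h\,q(a,x_0+5j)\ge P_a(N>0)\ge cu^{2/\alpha-1}e^{-I}.\tag{2.18}$$

*Step 5: conclusion.* We have

$$\psi_0(\theta)=\theta^2Ls^2+\theta^3\vartheta/6+R(\theta)+o(1),\qquad\vartheta=aT\!\int k^3,\qquad R(\theta)=ah\sum_i\int e_3(\theta z_ik(v))\,dv.$$

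The function $R$ is nonnegative and nondecreasing on $[0,\infty)$. Put $\bar Q=a\int Q(k(v)/2)\,dv$. Replacing $z$ by $-z$ does not affect $q$, $V$, $|T|$ or $Q$, and it reverses the sign of $\vartheta$. The values of $R(1/2)$ for $z$ and $-z$ add up to $2\bar Q$.

If $|\vartheta|\ge\bar Q/4$, choose the sign for which $\vartheta\ge0$. Otherwise choose a sign for which $R(1/2)\ge\bar Q$. In either case,

$$\theta^3\vartheta/6+R(\theta)\ge(|\vartheta|+\bar Q)/240\qquad(1/2\le\theta\le2).$$

Apply Step 4 with this sign. Since $y=2L+O(\log L)$ and $s\to1$,

$$I\le\frac{y^2}{4Ls^2}-\frac{|\vartheta|+\bar Q}{240}+o(1)=y-L-(1+o(1))V-\frac{|\vartheta|+\bar Q}{240}+o(1).$$

Fix $\theta\ge C_1$ and let $\Gamma=|T|+Q(\theta)$. By K(ii), $|\vartheta|=ca^{-1/2}|T|$. Together with (2.15), this gives $|\vartheta|+\bar Q\ge c(\theta)2^j\Gamma$ for $j\ge j(\theta)$. Now (2.18), (2.5) and $q\le1$ yield

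$$(1+o(1))V+c(\theta)2^j\Gamma\le x_0+5j+C.\tag{2.19}$$

Combining this with (2.16), we get $\{c(\theta)2^j-2C_1\}\Gamma\le x_0+5j+C+2C_1$. Letting $n\to\infty$ and then $j\to\infty$ shows that $\Gamma\to0$. Finally, (2.16) and (2.19) show that $V$ is bounded. $\square$

Now assume (c). By (2.13), $\|S\|-b_n$ has the unconditional limit $G$ under every $P_{a_j}$. We first bound $q(a,x)$, which is now a function of the random weights.

Condition on the weights. Place $N_0=\lfloor1/((2A+2)h)\rfloor$ intervals of length $h$ in $[0,1]$, with left endpoints $(2A+2)h$ apart. Let $N$ count those on which $\sup|S|>b_n+x$. Each of these events depends only on which observations fall in a certain set, and where. These sets are disjoint, and each has probability $p=(2A+1)ah$.

Consider two functions of a single observation, each constant outside one of two such sets. By the Cauchy-Schwarz inequality, their correlation is at most $p/(1-p)$ in absolute value. The maximal correlation between $(\xi_i)_{i\le n}$ and $(\xi_i')_{i\le n}$, for independent pairs $(\xi_i,\xi_i')$, is the largest of the maximal correlations of the pairs (Witsenhausen (1975)). So the same bound holds for any two of our events.

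Since $N_0p\le1/4$, it follows that $\operatorname{Var}N\le2EN$, where $EN=N_0h\,q(a,x)$. Therefore $P(N>0)\ge EN/(EN+2)\ge c\min\{1,q(a,x)\}$. Averaging over the weights,

$$\limsup_nE\min\{1,q(a,x)\}\le C\{1-G(x)\}\le Ce^{-x},\tag{2.20}$$

where $C$ depends only on $A$.

We claim that $V=O_P(1)$, and that $T\to0$ and $Q(\theta)\to0$ in probability. If not, there is a subsequence with events of probability at least $\pi_0>0$ on which either $|V|\ge v_n\to\infty$, or $|T|+Q(\theta)\ge\varepsilon$ for some fixed $\theta$ and $\varepsilon>0$.

By (2.20) and Markov's inequality, the first inequality in (2.14) fails with limiting probability at most $C16^je^{-x_0-5j}$. The second fails with limiting probability at most $2G(-x_0)$. Choose $x_0$ so that all these bounds add up to less than $\pi_0/2$. Then, for each $J$ and all large $n$ in the subsequence, some value of the weights lies in the exceptional event and satisfies (2.14) for all $j\le J$. A diagonal choice produces an array that contradicts Lemma 2.3. This proves the claim.

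Let $V_\infty$ be any subsequential limit in distribution of $V$. Lemma 2.2, applied conditionally on the weights, and (c) give

$$E\exp(-2e^{-x}e^{V_\infty})=\exp(-2e^{-x})\quad\text{for all }x.$$

By uniqueness of Laplace transforms, $V_\infty=0$. Thus (2.3) holds, and Theorem 2 is proved. $\square$

### 2.1 Examples

Assume (K) and (h). We call a scheme *valid* if the equivalent statements of Theorem 2 hold. We begin with three schemes that have dependent weights.

**Corollary 2.1.** *Let $1\le m=m_n\le n$ and $\mu=m/n$.*

*(i) (The $m$ out of $n$ bootstrap.) Let $\epsilon_i=N_i/\sqrt\mu$, where $(N_1,\dots,N_n)$ is multinomial with $m$ trials and equal probabilities. The scheme is valid if and only if $mh/L^3\to\infty$.*

*(ii) (Subsampling and the delete-$d$ jackknife.) Let $m<n$. Put $\epsilon_i=\{\mu(1-\mu)\}^{-1/2}$ on a uniformly chosen set of $m$ indices, and $\epsilon_i=0$ elsewhere. The scheme is valid if and only if $\min(m,n-m)h/L^3\to\infty$.*

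*(iii) (Signed subsampling.) Let $m$ be even. Give weight $\mu^{-1/2}$ to $m/2$ uniformly chosen indices, weight $-\mu^{-1/2}$ to another $m/2$, and weight zero to the rest. The scheme is valid if and only if $mh/L^2\to\infty$.*

*Moreover, no scheme in which at most $m$ of the centered weights $\epsilon_i-\bar\epsilon$ are nonzero is valid unless $mh/L^2\to\infty$.*

*Proof.* We check (2.3). Put $c_n=u/\sqrt{mh}$.

(i) Here $z_i=c_n(N_i-\mu)$. The variable $ns^2$ is Pearson's chi-square statistic, with mean $n-1$ and variance at most $2n$. So $V\to0$ in probability. Also $E|N_1-\mu|^3e^{|N_1-\mu|}\le C\mu$. If $mh/L^3\to\infty$, this gives $E\{|T|+Q(\theta)\}\le Cu^3/\sqrt{mh}\to0$.

Conversely, suppose that $mh/L^3$ is bounded along a subsequence. There $\mu\to0$ by (h). Since $\sum(N_i-\mu)^3\ge m\{(1-\mu)^3-\mu^2\}$, we get $T\ge(1-o(1))u^3/\sqrt{mh}$, which does not tend to zero.

(ii) Let $v=nh\mu(1-\mu)$. Then $s=1$ and $T=(1-2\mu)u^3/\sqrt v$, while $h\sum|z_i|^3\le u^3/\sqrt v$ and $\max|z_i|\le u/\sqrt v$. So $v/L^3\to\infty$ is sufficient. If $v/L^3$ is bounded along a subsequence, then $|1-2\mu|\to1$ there by (h), and $T$ does not tend to zero.

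(iii) Here $s=1$, $T=0$ and $Q(\theta)=mh\{\cosh\theta c_n-1-\theta^2c_n^2/2\}$. This tends to zero for all $\theta$ exactly when $mhc_n^4=4L^2/(mh)\to0$.

The last assertion follows from $4L^2s^4=(h\sum z_i^2)^2\le mh\cdot h\sum z_i^4\le24\,mh\,Q(1)$. $\square$

Efron's bootstrap is the case $m=n$ of (i). By (iii) and the last assertion, the smallest number of observations that a valid replicate must perturb has threshold $L^2/h$, whatever the sample size.

We end with the i.i.d. setting of Mojirsheibani (2010). The obstruction there is a single large weight, as for the maxima of independent random walks studied by Mikosch and Yslas (2019).

**Corollary 2.2.** *Let $\epsilon_1,\epsilon_2,\dots$ be i.i.d. with a law that does not depend on $n$. Let $h=n^{-\delta}$ with $0<\delta<1$, and put $p=2/(1-\delta)$. The scheme is valid if and only if $\operatorname{Var}\epsilon_1=1$ and*

$$P(|\epsilon_1|>x)=o\big(x^{-p}(\log x)^{p/2}\big)\qquad(x\to\infty).\tag{2.21}$$

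*Proof.* Put $c_n=\sqrt{nhL}$. Then $c_n^p=nL^{p/2}$, $\log c_n\asymp L$ and $c_{n+1}/c_n\to1$. So (2.21) is equivalent to $nP(|\epsilon_1|>\varepsilon c_n)\to0$ for every $\varepsilon>0$, that is, to $\max_{i\le n}|\epsilon_i|=o_P(c_n)$. Since $z_i=\sqrt2L(\epsilon_i-\bar\epsilon)/c_n$ and $|\epsilon_i|\le|\epsilon_1|+2\max_l|\epsilon_l-\bar\epsilon|$, this is in turn equivalent to $\max|z_i|=o_P(L)$.

Condition (W) implies this last relation, as in (2.4). It therefore implies (2.21), and then $s^2\to1$ forces $\operatorname{Var}\epsilon_1=1$.

Conversely, assume (2.21) and unit variance, and fix $2<\gamma<\min(p,3)$. Then $E|\epsilon_1|^\gamma<\infty$. The Marcinkiewicz-Zygmund law gives $s^2=1+O_P(n^{2/\gamma-1})$, so $V\to0$ in probability. Finally,

$$|T|+Q(\theta)\le Ce^{C\max|z_i|}\,h\sum|z_i|^\gamma=n^{o_P(1)}\,O_P\big((nh)^{1-\gamma/2}L^{\gamma/2}\big)\to0.\qquad\square$$

For $1/5<\delta<1/2$ we have $5/2<p<4$. A finite fourth moment can therefore replace the exponential moment throughout the bandwidth range of Theorem 1. By (2.21), even the moment of order $p$ may be infinite.
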